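\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\B}{\overline{B}}
\newcommand{\NP}{\mathcal{NP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Limits of Cycle Prevention in the Routing of Hybrid Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fuel-optimal route of a hybrid vehicle may contain cycles that only serve to charge the battery. Schwan and Strehler gave a condition that excludes such cycles and asked for better conditions that can be checked efficiently. We determine how good these conditions can be when consumption is piecewise linear, every road has a purely electric and a battery-neutral mode, and all exchange rates between fuel and charge lie in $[1,\Lambda]$ for a fixed $\Lambda>1$. A condition has \emph{quality} $q$ if it accepts every network in which each charging cycle saves less than $q$ times its own fuel. We construct a polynomial-time condition of quality exactly $1/\Lambda$. Every condition of higher quality is $\Pi_2^p$-hard, even if the only cycle of the graph is a loop, and exact recognition is $\Pi_2^p$-complete. If some roads lack the purely electric mode, every positive quality is $\NP$-hard to achieve.
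\end{abstract}

\section{Introduction}

A hybrid vehicle can turn fuel into battery charge on one road and spend the charge on another road, where the combustion engine is less efficient. It may therefore pay to drive around a block just to charge the battery. Few drivers would accept this advice. Can we tell from the map that a navigation system will never give it? How many harmless maps must an efficient test reject? Does it help if there are only a few cycles to inspect?

Schwan and Strehler~\cite{SS} observed these cycles in a shortest path model with two convertible resources and stated two conditions to prevent them. \textsc{Cycle prevention condition~I} provides a battery-neutral mode on every road. \textsc{Cycle prevention condition~II} requires that charge gained on a cycle costs more fuel per unit than it could save on any road. Their approximation scheme assumes both. They close by asking for improved conditions, in particular for one that can be checked efficiently on something like a cycle base.

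To compare conditions, we look at the fraction of its own fuel that a charging cycle earns back later in the trip. Optimal routes avoid charging cycles exactly if this fraction is below $1$ for all cycles, destinations and battery states. We say that a sufficient condition has quality $q$ if it accepts at least those networks in which the fraction is always below $q$. So quality $1$ means an exact characterization, and a condition of quality $1/2$ may reject a network only if some cycle earns back at least half of its fuel. As we will see, condition~II has no positive quality.

In this paper, we find the best quality that can be achieved efficiently. We assume piecewise linear consumption, condition~I, a purely electric mode on every road, and exchange rates in $[1,\Lambda]$ for a fixed $\Lambda>1$. In particular, there is no free recuperation. We show that every condition of quality above $1/\Lambda$ is $\Pi_2^p$-hard. Unless the polynomial hierarchy collapses, such a condition cannot even be written as an easily evaluated inequality that has to hold for all cycles and paths. The hard networks have a single cycle, so reducing the number of cycles to inspect does not help. We then give a polynomial-time condition of quality exactly $1/\Lambda$. Finally, we show that without the purely electric mode no positive quality can be achieved in polynomial time unless $\mathcal P=\NP$.

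\section{Related Work}

The closest work is~\cite{SS}, from which we take the model, the question and the battery expanded network. It is remarked there that condition~II appears hard to check because of the number of cycles. Merting, Schwan and Strehler~\cite{MSS,SMS} extend the study to charging stations, classify the cycles that occur and give sufficient conditions against some of them. We know of no earlier lower bound that applies to all cycle prevention conditions, and of no guarantee on the networks that such a condition accepts.

Computing a single route is better understood. Exact and approximate algorithms for plug-in hybrids are given in~\cite{Nejad,Chau}. If only the battery matters, cycles of positive gain can be handled in polynomial time~\cite{HMR,DKTTZ}. Yang and Nikolova~\cite{YN} prove hardness of approximation for nonlinear route planning restricted to simple paths. These papers do not ask whether optimal routes avoid cycles by themselves.

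Our main reduction starts from \textsc{Subset-Sum-Interval}, which is due to Eggermont and Woeginger~\cite{EW}. Caprara et al.~\cite{CCLW} use this problem for bilevel knapsack problems, in one of which the leader chooses the capacity. The initial battery charge plays a similar role here. Our rounding is in the tradition of Hassin~\cite{Hassin}.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Loops and parallel edges are allowed, and cycles are always directed. In~\cite{SS}, a parameter $\alpha$ selects the fuel consumption $c_{f,e}(\alpha)$ and the battery consumption $c_{b,e}(\alpha)$ on an edge $e$. We use the \emph{gain} $x=-c_{b,e}(\alpha)$ as the parameter instead. We write $z^+=\max\{z,0\}$ and fix a rational number $\Lambda>1$.

\begin{definition}
A \emph{$\Lambda$-network} consists of $G$, a battery capacity $\B>0$ and, for each edge $e$, numbers $a_e,g_e\ge0$ and a continuous piecewise linear fuel function
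\[
\varphi_e:[-a_e,g_e]\to\mathbb R_{\ge0}.
\]
Its slopes, the \emph{exchange rates}, lie in $[1,\Lambda]$. Every cycle contains an edge with $a_e+\varphi_e(-a_e)>0$. The network is \emph{full hybrid} if $\varphi_e(-a_e)=0$ for all $e$.
\end{definition}

All data are rational, and the functions are given by their breakpoints. The requirement on cycles says that consumption is conservative in the sense of~\cite{SS}. Condition~I holds because the gain $0$ is always available. In a full hybrid network, $a_e$ is the charge needed to drive $e$ without fuel.

\begin{definition}
A \emph{route} is a walk $e_1,\dots,e_k$ with charges $b_0,\dots,b_k\in[0,\B]$ such that $x_i=b_i-b_{i-1}\in[-a_{e_i},g_{e_i}]$ for all $i$. Its fuel is $F=\sum_i\varphi_{e_i}(x_i)$. It is \emph{simple} if it visits no node twice.
\end{definition}

Since all exchange rates are at least $1$, we have
\begin{equation}\label{eq:energy}
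F\ \ge\ \sum_{i=1}^k \bigl(a_{e_i}+\varphi_{e_i}(-a_{e_i})\bigr)+\sum_{i=1}^k x_i .
\end{equation}
A \emph{trip} consists of an origin $v$, an initial charge $b$ and a destination $t$ reachable from $v$. Let $\Omega_t(v,b)$ be the least fuel of a route for this trip. The minimum exists by compactness, because~\eqref{eq:energy} bounds the number of edges of a route in terms of its fuel. Routes that attain it are \emph{optimal}.

From here until Section~\ref{sec:fuel}, all networks are full hybrid. We first bound the value of additional charge. For a walk $W$, let $c_W(b)$ be the least fuel of a route along $W$ with initial charge $b$.

\begin{lemma}\label{lem:value}
Let $0\le b\le b'\le\B$ and $\Delta=b'-b$. If all exchange rates on $W$ are at most $r$, then
\[
c_W(b)-r\Delta\ \le\ c_W(b')\ \le\ (c_W(b)-\Delta)^+ .
\]
\end{lemma}

\begin{proof}
We use induction, starting with the empty walk. Let $e$ be the first edge of $W$ and let $W'$ be the rest.

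For the left inequality, let $x'$ be the first gain of a best route along $W$ from $b'$. From $b$, use the feasible gain $x=\max\{x',-b\}$. This costs at most $r(x-x')$ more, and the difference between the charges becomes $\Delta-(x-x')\ge0$. Now apply the induction hypothesis.

For the right inequality, let $x$ be the first gain of a best route along $W$ from $b$. If $x-\Delta\ge-a_e$, use the gain $x-\Delta$ from $b'$. This reaches the same charge and saves at least $\Delta$. Otherwise, use the gain $-a_e$, which leaves a surplus of $\Delta-x-a_e>0$. By induction and $\varphi_e(x)\ge x+a_e$,
\[
c_W(b')\le\bigl(c_{W'}(b+x)+x+a_e-\Delta\bigr)^+\le(c_W(b)-\Delta)^+.\qedhere
\]
\end{proof}

Taking the minimum over all walks gives
\begin{equation}\label{eq:value}
\Omega_t(v,b)-\Lambda\Delta\ \le\ \Omega_t(v,b')\ \le\ (\Omega_t(v,b)-\Delta)^+ .
\end{equation}
In particular, $\Omega_t(v,\cdot)$ is non-increasing. Let $d(v,t)$ be the distance with respect to the lengths $a_e$. From~\eqref{eq:energy}, and by driving a shortest path neutrally or electrically, we get
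\begin{equation}\label{eq:dist}
d(v,t)-b\le\Omega_t(v,b)\le\Lambda\, d(v,t),\qquad \Omega_t(v,b)=0\iff b\ge d(v,t).
\end{equation}

\section{Cycles in Optimal Routes}\label{sec:cycles}

A trip that needs no fuel can always be made on a simple path, although a vehicle with spare charge could add electric cycles for free. We disregard these trivial cycles.

\begin{definition}
A network is \emph{cycle-free} if, for all trips, every optimal route with positive fuel is simple.
\end{definition}

Thus, in a cycle-free network every trip has a simple optimal route. To measure how close a network comes to losing this property, we consider \emph{round trips}. These are routes with at least one edge that lead from a node $v$ with charge $b$ back to $v$ with some charge $b'$. A round trip is \emph{charging} if $b'>b$. In this case its fuel is positive by~\eqref{eq:energy}. Its \emph{saving} for the destination $t$ is $\Omega_t(v,b)-\Omega_t(v,b')$.

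\begin{definition}\label{def:safe}
Let $0<q\le1$. A network is \emph{$q$-safe} if every charging round trip with fuel $F$ has a saving of less than $qF$ for every reachable destination.
\end{definition}

\begin{lemma}\label{lem:witness}
For a full hybrid network, the following are equivalent.
\begin{enumerate}
\item[(a)] The network is not cycle-free.
\item[(b)] Some optimal route with at most $n$ edges begins with a charging round trip.
\item[(c)] The network is not $1$-safe.
\end{enumerate}
\end{lemma}

\begin{proof}
Suffixes of optimal routes are optimal. Hence the saving of a round trip within an optimal route equals its fuel, and (b) implies (c). If a charging round trip saves at least its fuel, we continue it optimally and obtain an optimal route. So (c) implies (a).

Assume (a), and take an optimal route with positive fuel and a repeated node. Its shortest suffix with a repeated node has at most $n$ edges. This suffix begins with a round trip at some node $v$, from charge $b$ to charge $b'$, with fuel $F=\Omega_t(v,b)-\Omega_t(v,b')$.

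Suppose that $b'\le b$. Then $F=0$ by monotonicity, and so $b'<b$ by~\eqref{eq:energy}. Now~\eqref{eq:value} forces $\Omega_t(v,b')=0$, so the remainder of the route is purely electric. Delete the round trip and keep all other gains. The later charges rise by $b-b'$ and remain at most $b$. We obtain an optimal route that ends with positive charge. After its last fuel-consuming edge the charge never increases, so all charges after that edge are positive. We can therefore lower the gain on that edge slightly and save fuel. This contradiction proves (b).
\end{proof}

\begin{definition}
A \emph{cycle prevention condition of quality $q$} is a class of full hybrid $\Lambda$-networks that contains all $q$-safe ones and only cycle-free ones.
\end{definition}

Let us see where condition~II stands. With $r$ denoting the largest exchange rate in the network, it requires $\sum_i\varphi_{e_i}(x_i)>r\sum_i x_i$ for every cycle and all gains with positive sum.\footnote{The formula in~\cite{SS} also ranges over strategies that discharge the battery, and then it fails on every cycle that can be driven electrically. We use the less restrictive reading suggested by the explanation given there.}

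\begin{remark}\label{rem:II}
In our setting, condition~II can be checked without a cycle base. The function $\varphi_e(x)-rx$ is non-increasing, so the condition holds if every cycle has positive weight under $\varphi_e(g_e)-rg_e$. Conversely, a cycle of non-positive weight has $\sum g_e>0$ by~\eqref{eq:energy} and violates the condition. Thus one minimum mean cycle computation~\cite{Karp} suffices.
\end{remark}

However, the condition can be arbitrarily pessimistic. Take two nodes $s,t$ and $\B=2/(\Lambda-1)$. Put a loop of rate $1$ with $(a_e,g_e)=(1,\B)$ at $s$, and an edge of rate $\Lambda$ with $(a_e,g_e)=(a,0)$ from $s$ to $t$. A full charge costs $\B+1$ on the loop, which is less than $\Lambda\B=\B+2$. So condition~II fails for every $a>0$. For $a=\B$ this is justified, since a vehicle with an empty battery should use the loop. But every charging round trip costs more than $1$ and saves at most $\Lambda a$. For $a\le q/\Lambda$ the network is therefore $q$-safe. Hence condition~II has no positive quality.

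\section{Complexity of Cycle Prevention}\label{sec:hard}

We use the following result of Eggermont and Woeginger~\cite{EW}, see also~\cite{CCLW}. Given positive integers $w_1,\dots,w_\ell$ and $R<R'$ in binary, it is $\Sigma_2^p$-complete to decide whether some integer in $[R,R')$ is not a subset sum of $w_1,\dots,w_\ell$. We call an instance \emph{complete} if there is no such integer. Recognizing complete instances is thus $\Pi_2^p$-complete.

The idea is to provide one path for each subset sum, tailored to one initial charge. If no sum is missing, the driver can always pick a suitable path, and a unit of extra charge is worth little more than one unit of fuel. A missing sum creates a range of charges in which a unit is worth $\Lambda$. A loop sells charge at a price just below $\Lambda$.

Fix a rational $q\in(1/\Lambda,1]$. Choose rationals $1<\mu<\lambda<\Lambda$ with $\mu/\lambda<q$, and put $\theta=\mu-1$. Then choose a positive integer $h$ and a power of two $K$ such that
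\begin{equation}\label{eq:const}
q':=\frac{\mu}{\lambda}+\frac{\theta}{(\lambda-1)h}<q,\qquad \theta K\ge(\Lambda-1)h .
\end{equation}
These are constants, and $K>h$.

From an instance we form two lists. The first is $Kw_1,\dots,Kw_\ell$. The second is $K,2K,\dots,2^{j-1}K,(R-2^j)K$, where $2^j\le R<2^{j+1}$. Its subset sums are $0,K,\dots,(R-1)K$. Append $1,2,4,\dots,K/2$ to both lists and pad them with zeros to a common length $k$. Let $Z$ be the set of numbers that are subset sums of at least one of the lists. For an integer $p\ge0$,
\begin{equation}\label{eq:Z}
p\in Z\iff \lfloor p/K\rfloor\text{ is less than $R$ or a subset sum of }w_1,\dots,w_\ell .
\end{equation}

Put $\B=KR'-1$ and $A=\Lambda\B/q$. The network, sketched in Figure~\ref{fig:net}, is full hybrid and has affine fuel functions. So an edge is determined by $(a_e,g_e)$ and its rate.
\begin{itemize}
\item Each list yields a chain of $k$ stages from $s$ to a node $u$. The stage for an entry $w$ consists of two parallel edges $(A,0)$ and $(A+\theta w,w)$ of rate $1$.
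\item At $s$ there is a loop $((\lambda-1)h,h)$ of rate $1$.
\item From $u$ to $t$ there is an edge $(\B,0)$ of rate $\Lambda$.
\end{itemize}

\begin{figure}[ht]\centering
\begin{tikzpicture}[->,thick,v/.style={circle,draw,inner sep=1pt,minimum size=5mm},font=\small]
\node[v] (s) at (0,0) {$s$};
\node[v] (a) at (2,0.8) {};
\node[v] (b) at (4.6,0.8) {};
\node[v] (c) at (2,-0.8) {};
\node[v] (d) at (4.6,-0.8) {};
\node[v] (u) at (6.6,0) {$u$};
\node[v] (t) at (9,0) {$t$};
\foreach \x/\y in {s/a,a/b,b/u,s/c,c/d,d/u}{
 \draw (\x) to[bend left=15] (\y);
 \draw (\x) to[bend right=15] (\y);}
\node at (3.3,1.35) {$(A+\theta w,w)$};
\node at (3.3,0.25) {$(A,0)$};
\draw (u) to node[above] {$(\B,0)$} node[below] {rate $\Lambda$} (t);
\path (s) edge[loop left] node {$((\lambda-1)h,h)$} (s);
\end{tikzpicture}
\caption{The network of the reduction with labels $(a_e,g_e)$. All edges except $(u,t)$ have exchange rate $1$.}\label{fig:net}
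\end{figure}

Let $S(b)$ be the least fuel of a simple route from $s$ to $t$ with initial charge $b$.

\begin{lemma}\label{lem:profile}
For $0\le z\le\B$,
\[
S(\B-z)=kA+\mu z+\min_{p\in Z}\bigl\{\theta(p-z)^++(\Lambda-\mu)(z-p)^+\bigr\}.
\]
\end{lemma}

\begin{proof}
The values $p=\sum g_e$ of the simple $s$-$u$-paths are exactly the elements of $Z$. Such a path has $\sum a_e=kA+\theta p$, so driving it with total gain $x$ costs $kA+\theta p+x$. It is best to spend the whole battery on $(u,t)$, which then costs $\Lambda(z-x)$. The total decreases in $x$, and the largest feasible gain is $x=\min\{p,z\}$. Hence the least fuel on this path is
\[
kA+\theta p+\min\{p,z\}+\Lambda(z-p)^+ .
\]
In both cases $p\ge z$ and $p<z$, this equals $kA+\mu z+\theta(p-z)^++(\Lambda-\mu)(z-p)^+$.
\end{proof}

\begin{lemma}\label{lem:yes}
If the instance is complete, the network is $q$-safe.
\end{lemma}

\begin{proof}
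By~\eqref{eq:Z}, the set $Z$ contains $0,1,\dots,\B$. The choice $p=\lceil z\rceil$ shows that the minimum in Lemma~\ref{lem:profile} always lies in $[0,\theta]$.

One traversal of the loop with gain $x\le h$ costs $f=(\lambda-1)h+x\ge\lambda x$. If $x>0$, then also $f\ge(\lambda-1)h$, and therefore
\[
S(b)-S(b+x)\le\mu x+\theta\le q'f .
\]
If $x\le0$, then $S(b)-S(b+x)\le0\le q'f$ by Lemma~\ref{lem:value}. Every round trip consists of traversals of the loop. By summation, a round trip from charge $b$ to charge $b'$ with fuel $F$ satisfies
\[
S(b)-S(b')\le q'F\qquad\text{and}\qquad b'-b\le F/\lambda .
\]
Every route from $s$ consists of traversals of the loop followed by a simple route. Since $q'<1$, the first inequality gives $\Omega_t(s,\cdot)=S$. Thus a charging round trip saves at most $q'F<qF$ for the destination $t$. Routes to other destinations use only edges of rate $1$. For these, Lemma~\ref{lem:value} bounds the saving by $b'-b\le F/\lambda<qF$.
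\end{proof}

\begin{lemma}\label{lem:no}
If the instance is not complete, then for some initial charge no simple route from $s$ to $t$ is optimal.
\end{lemma}

\begin{proof}
Let $i$ be the least integer in $[R,R')$ that is not a subset sum, and put $p_0=Ki-1$. By~\eqref{eq:Z}, we have $p_0\in Z$, while none of $p_0+1,\dots,p_0+K$ lies in $Z$. In particular, $S(\B-p_0)=kA+\mu p_0$.

Consider $z=p_0+h\le\B$. In Lemma~\ref{lem:profile}, every $p\le p_0$ contributes at least $(\Lambda-\mu)h$. Every $p>p_0+K$ contributes at least $\theta(K-h)$, which is at least $(\Lambda-\mu)h$ by~\eqref{eq:const}. Hence
\[
S(\B-p_0-h)\ge S(\B-p_0)+\Lambda h .
\]
But the loop raises the charge from $\B-p_0-h$ to $\B-p_0$ for only $\lambda h<\Lambda h$ units of fuel.
\end{proof}

So every condition of quality $q$ contains our network if and only if the instance is complete. For exact recognition, there is a matching upper bound.

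\begin{lemma}\label{lem:member}
Deciding whether a full hybrid $\Lambda$-network is cycle-free is in $\Pi_2^p$.
\end{lemma}

\begin{proof}
A \emph{witness} is a non-simple route with at most $n$ edges and positive fuel such that no simple route for the same trip is cheaper. A network that is not cycle-free has a witness by Lemma~\ref{lem:witness}. A cycle-free network has none, since there a witness would be optimal. It remains to show that numbers of polynomial size suffice.

Fix a walk with at most $n$ edges and a linear piece of the fuel function for each position. The feasible charge vectors form a polytope with a description of polynomial size. Its image under the affine map to $(b_0,F)$ is a polygon whose vertices have polynomial size.

Now let $W$ be the walk of an optimal route as in Lemma~\ref{lem:witness}(b). Let $C(b)$ be the minimum of $c_P(b)$ over the simple paths $P$ with the same endpoints. Both $c_W$ and $C$ are lower envelopes of finitely many such polygons, and both are continuous by Lemma~\ref{lem:value}. So they are piecewise linear, and each piece lies on a line with coefficients of polynomial size. The least $b$ with $c_W(b)\le C(b)$ is either $0$ or a point where two distinct such lines meet. Hence it has polynomial size. Moreover, $c_W(b)>0$ because $c_W$ is non-increasing. For any initial charge of polynomial size, the best routes along $W$ and along each simple path are optimal solutions of linear programs over the above polytopes, so they can be chosen of polynomial size. The existence of a witness is therefore a $\Sigma_2^p$ statement.
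\end{proof}

Lemmas~\ref{lem:yes}, \ref{lem:no} and~\ref{lem:member} prove our lower bound.

\begin{theorem}\label{thm:hard}
Fix rationals $\Lambda>1$ and $q\in(1/\Lambda,1]$. Every cycle prevention condition of quality $q$ is $\Pi_2^p$-hard to decide. This holds even for full hybrid $\Lambda$-networks with affine fuel functions in which the only cycle is a loop and all edges but one have exchange rate~$1$. Deciding whether a full hybrid $\Lambda$-network is cycle-free is $\Pi_2^p$-complete.
\end{theorem}

Consider any condition of the form ``there is a certificate, such as a cycle base or a node potential, for which all cycles, paths and strategies pass a polynomial-time test'', where all objects have polynomial size. Such a condition lies in $\Sigma_2^p$. By Theorem~\ref{thm:hard}, it cannot have quality above $1/\Lambda$ unless the polynomial hierarchy collapses to its second level.

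\begin{remark}
The hardness does not depend on one-way roads. Add a reverse copy of every edge other than the loop. The simple $s$-$t$-paths stay the same, and so does Lemma~\ref{lem:no}. A charging round trip that does not stay on the loop uses a chain edge. It costs more than $A$ and saves at most $\Lambda\B=qA$. By Lemma~\ref{lem:value}, such round trips, as well as non-charging ones, can be removed from a route without increasing its fuel. Thus every trip from $s$ has an optimal route that consists of traversals of the loop and a simple route, and the proof of Lemma~\ref{lem:yes} applies.
\end{remark}

\section{Constructing a Condition of Optimal Quality}\label{sec:algo}

We now reach quality $1/\Lambda$ in polynomial time. Rounding alone would lose an $\varepsilon$, so we treat cheap and expensive round trips differently. For a cheap round trip the battery bounds do not matter, and we test an inequality like condition~II exactly. For an expensive round trip, a battery expanded network with polynomially many levels estimates the saving itself.

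For a node $v$, let $\rho$ be the largest finite distance $d(v,t)$, and put $M=\min\{\B,\rho\}$. We run the following two tests at every node $v$ with $M>0$.

For each edge, let $\hat x_e$ be the largest gain with $\varphi_e(\hat x_e)\le M/n$, and put $\omega_e=\varphi_e(\hat x_e)-\Lambda\hat x_e$. The \emph{first test} rejects if some closed walk through $v$ with at least one and at most $n$ edges has $\omega$-weight at most $0$. This takes $n$ rounds of the Bellman-Ford algorithm.

For the second test, put
\[
U=\min\{\B,(1+\Lambda)M\},\qquad \tau=\frac{M}{2n\Lambda},\qquad \gamma=\Bigl(1-\frac1\Lambda\Bigr)\frac{\tau}{2},\qquad \delta=\frac{\gamma}{\Lambda n^2}.
\]
On an optimal route that starts in $v$ with charge at most $M$, every charge is at most $\min\{\B,M+\Lambda\rho\}=U$ by~\eqref{eq:energy} and~\eqref{eq:dist}. The multiples of $\delta$ in $[0,U]$ are called \emph{levels}. For fixed $\Lambda$ there are $O(n^3)$ of them.

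The expanded network $H$ has a copy $u_y$ of each node $u$ for each level $y$. For each edge $e=(u,w)$ and all levels with $y'-y\le g_e$, it has an arc from $u_y$ to $w_{y'}$ of length $\varphi_e(\max\{y'-y,-a_e\})$. Let $D(y,y')$ be the distance in $H$ from $v_y$ to $v_{y'}$, and let $D_t(y)$ be the distance from $v_y$ to the nearest copy of $t$. The \emph{second test} rejects if there are a destination $t$ reachable from $v$ and levels $y\le M$ and $y'\ge y+\tau$ with
\begin{equation}\label{eq:test}
D(y,y')+D_t(y')\le D_t(y)+\gamma .
\end{equation}

\begin{definition}
A full hybrid $\Lambda$-network fulfills the \textsc{Two-scale condition} if neither test rejects at any node with $M>0$.
\end{definition}

This condition can be checked in polynomial time. To analyse it, we compare paths in $H$ with routes.

\begin{lemma}\label{lem:round}
\begin{enumerate}
\item[(a)] A path in $H$ from $u_y$ to $w_{y'}$ yields a route along the same edges, from charge $y$ to a charge of at least $y'$, whose fuel is at most the length of the path. In particular, $\Omega_t(v,y)\le D_t(y)$.
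\item[(b)] A route with at most $n$ edges, fuel $F$ and charges $b_i\le U$ yields a path in $H$ along the same edges, of length at most $F+\gamma$, whose levels satisfy $b_i-\tau\le y_i\le b_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y_0,y_1,\dots$ be the levels of the path. Put $b_0=y_0$ and $b_i=\max\{y_i,b_{i-1}-a_{e_i}\}$. Then $y_i\le b_i\le U$ and
\[
-a_{e_i}\le b_i-b_{i-1}\le\max\{y_i-y_{i-1},-a_{e_i}\}\le g_{e_i}.
\]
So these charges define a route, and no edge costs more than its arc.

(b) Put $y_i=(\delta\lfloor b_i/\delta\rfloor-i\delta)^+$. Then $b_i-(i+1)\delta\le y_i\le b_i$, and $(n+1)\delta\le\tau$. If $y_i>0$, then $y_i-y_{i-1}\le x_i\le g_{e_i}$. If $y_i=0$, then $y_i-y_{i-1}\le0\le g_{e_i}$. So all required arcs exist. In either case $y_i-y_{i-1}\le x_i+n\delta$, and hence the $i$-th arc has length at most $\varphi_{e_i}(x_i)+\Lambda n\delta$. The total error is at most $\Lambda n^2\delta=\gamma$.
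\end{proof}

\begin{lemma}\label{lem:sound}
If the network is not cycle-free, one of the tests rejects.
\end{lemma}

\begin{proof}
Take an optimal route as in Lemma~\ref{lem:witness}(b), and let $t$ be its destination. It begins with a round trip at a node $v$ from charge $b$ to charge $b'>b$. By~\eqref{eq:value}, the fuel of this round trip is
\[
F=\Omega_t(v,b)-\Omega_t(v,b')\le\Lambda(b'-b).
\]
Since $\Omega_t(v,b)>0$, we have $b<d(v,t)\le\rho$. Thus $M>0$ and $b\le M$.

Suppose that $F\le M/n$. Then every gain $x_i$ of the round trip is at most $\hat x_{e_i}$. As $\varphi_e(x)-\Lambda x$ is non-increasing, the round trip has $\omega$-weight at most $F-\Lambda(b'-b)\le0$. The first test rejects.

Suppose that $F>M/n$. Then $b'-b>2\tau$. Lemma~\ref{lem:round}(b), applied to the whole route, gives levels $y\le b$ and $y'\ge b'-\tau\ge y+\tau$ with
\[
D(y,y')+D_t(y')\le\Omega_t(v,b)+\gamma\le\Omega_t(v,y)+\gamma\le D_t(y)+\gamma .
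\]
The second test rejects.
\end{proof}

\begin{lemma}\label{lem:complete}
If the network is $1/\Lambda$-safe, neither test rejects.
\end{lemma}

\begin{proof}
Suppose that the first test rejects at $v$. Use the gains $\hat x_e$ on the closed walk it finds. The fuel $F$ is at most $M$, and the total gain $X$ satisfies $X\ge F/\Lambda\ge0$. By~\eqref{eq:energy} we have $F>0$, and so $X>0$. The positive gains sum to at most $F$, and the negative gains sum to less than that in absolute value. Hence any two partial sums of the gains differ by at most $M$. We can therefore choose the initial charge $b$ so that all charges lie in $[0,M]$, and we obtain a charging round trip. Take $t$ with $d(v,t)=\rho$. Then $\Omega_t(v,b)\ge\rho-b\ge X$ by~\eqref{eq:dist}. By~\eqref{eq:value}, the saving is at least $X\ge F/\Lambda$, a contradiction.

Suppose that the second test rejects at $v$ with $t$, $y$ and $y'$. The network is cycle-free by Lemma~\ref{lem:witness}, so the trip from $v$ with charge $y$ to $t$ has a simple optimal route. Lemma~\ref{lem:round}(b) gives $D_t(y)\le\Omega_t(v,y)+\gamma$. By Lemma~\ref{lem:round}(a), there is a round trip at $v$ from charge $y$ to a charge $b'\ge y'$ with fuel $F\le D(y,y')$. It is charging, and $F\ge\tau$ by~\eqref{eq:energy}. From~\eqref{eq:test} we get
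\[
F+\Omega_t(v,b')\le D(y,y')+D_t(y')\le\Omega_t(v,y)+2\gamma .
\]
So the saving is at least $F-2\gamma=F-(1-1/\Lambda)\tau\ge F/\Lambda$, again a contradiction.
\end{proof}

Together, the last two lemmas show that the bound in Theorem~\ref{thm:hard} is sharp.

\begin{theorem}\label{thm:algo}
For every fixed rational $\Lambda>1$, the \textsc{Two-scale condition} is a cycle prevention condition of quality $1/\Lambda$ for full hybrid $\Lambda$-networks, and it can be checked in polynomial time.
\end{theorem}

\begin{remark}
For $q<1$, large numbers are essential in Theorem~\ref{thm:hard}. Let $a_{\min}$ be the least positive $a_e$. Every charging round trip costs more than $a_{\min}$. Run only the second test, with $\tau=a_{\min}/(2\Lambda)$, $\gamma=(1-q)\tau/2$ and $\delta=\gamma/(\Lambda n^2)$. The same proofs then give quality $q$ in time polynomial in the input size, $\B/a_{\min}$ and $1/(1-q)$.
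\end{remark}

\section{Roads that Require Fuel}\label{sec:fuel}

Theorem~\ref{thm:algo} relies on the fact that extra charge has a value as long as any fuel is needed. This fails if $\varphi_e(-a_e)>0$ is allowed. We show that no positive quality can then be achieved efficiently, however close $\Lambda$ is to $1$. Definition~\ref{def:safe} applies to general $\Lambda$-networks without change.

Fix a rational $q\in(0,1]$ and put $\lambda=(1+\Lambda)/2$, $\theta=q(\lambda-1)/4$ and $K=\lceil\Lambda/\theta\rceil$. Take an instance of \textsc{Subset Sum} with positive integers $w_1,\dots,w_\ell$ of sum $L$ and a target $T\le L$. Let $j$ be minimal with $N:=2^j-1\ge KL$. Put $\B=N+KT$ and $c^*=\theta K(L-T)$. The network has the following edges.
\begin{itemize}
\item A chain leads from $s$ to $t$ through stages of sizes $1,2,\dots,2^{j-1},Kw_1,\dots,Kw_\ell$, in this order. A stage of size $w$ has two parallel edges. The \emph{electric} edge has $(a_e,g_e)=(w,0)$ and $\varphi_e(x)=\Lambda(w+x)$. The \emph{fuel} edge has $a_e=g_e=0$. It costs $2\theta w$ in the first $j$ stages and $\theta w$ in the others.
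\item A direct edge from $s$ to $t$ has $(a_e,g_e)=(\B,0)$ and $\varphi_e(x)=c^*+\Lambda(\B+x)$.
\item A loop at $s$ has $(a_e,g_e)=(\lambda-1,1)$ and $\varphi_e(x)=\lambda-1+x$.
\end{itemize}
For a simple path $P$ from $s$, let $a(P)=\sum_{e\in P}a_e$ and $c(P)=\sum_{e\in P}\varphi_e(-a_e)$. With initial charge $b$, its least fuel is $c(P)+\Lambda(a(P)-b)^+$. Let $S_v(b)$ be the minimum over all simple $s$-$v$-paths. We read the electric edges used in the first $j$ stages as a binary number.

\begin{lemma}\label{lem:fuelyes}
If $T$ is a subset sum, the network is $q$-safe.
\end{lemma}

\begin{proof}
Some path through the chain has $a(P)=\B$ and $c(P)=c^*$, so the direct edge can be ignored in $S_t$. We claim that for every chain path $P$ from $s$ to a node $v$ with $a(P)\ge1$ there is another one, $P'$, with $a(P')=a(P)-1$ and $c(P')\le c(P)+2\theta$. If the binary number of $P$ is positive, decrease it by one. Otherwise $P$ uses an electric edge of some size $Kw_i$. Replace it by the fuel edge and set the binary number to $Kw_i-1$. This changes $c$ by $\theta Kw_i-2\theta(Kw_i-1)\le2\theta$.

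It follows that $S_v(b)-S_v(b+x)\le2\theta$ for $0<x\le1$. A traversal of the loop with such a gain costs $f>\lambda-1$, so the difference is at most $qf/2$. For $x\le0$ the difference is not positive, and the same bound holds. Summing over the traversals as in Lemma~\ref{lem:yes}, we get $\Omega_v(s,\cdot)=S_v$, and every charging round trip saves at most $q/2$ times its fuel.
\end{proof}

\begin{lemma}\label{lem:fuelno}
If $T$ is not a subset sum, no simple route from $s$ to $t$ with initial charge $\B-1$ is optimal.
\end{lemma}

\begin{proof}
Consider a path through the chain. Let its binary number be $N-y$, and let its other electric edges have total size $K(T+\Delta)$. Then $y\ge0$, and $\Delta$ is a nonzero integer. Since $\Lambda\ge2\theta$, even with a full battery the path costs
\[
c^*+2\theta y-\theta K\Delta+\Lambda(K\Delta-y)^+\ \ge\ c^*+\theta K|\Delta|\ \ge\ c^*+\Lambda .
\]
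With charge $\B-1$, the direct edge costs $c^*+\Lambda$. Filling the battery on the loop and then taking the direct edge costs only $c^*+\lambda$.
\end{proof}

Lemmas~\ref{lem:fuelyes} and~\ref{lem:fuelno} give the following theorem.

\begin{theorem}\label{thm:fuel}
Fix rationals $\Lambda>1$ and $q\in(0,1]$. Among $\Lambda$-networks that need not be full hybrid, it is $\NP$-hard to distinguish the $q$-safe ones from those in which some trip has no simple optimal route. This holds even if all fuel functions are affine and the only cycle is a loop.
\end{theorem}

\section{Conclusions and Future Work}

We have determined how far cycle prevention conditions can be improved for full hybrid networks with piecewise linear consumption and exchange rates in $[1,\Lambda]$. Quality $1/\Lambda$ can be achieved in polynomial time, and every higher quality is $\Pi_2^p$-hard. The difficulty lies in finding out what extra charge is worth over all battery states, and it is already present with one cycle. If some roads require fuel, every positive quality is $\NP$-hard.

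Several questions remain. Our positive result does not cover free recuperation, where charge can be lost to a full battery. The expanded network in the \textsc{Two-scale condition} has $O(n^4)$ nodes, so a practical test of the same quality would need further ideas. Finally, our reductions use exponentially large numbers, and it would be interesting to know what quality is achievable when the consumption data are randomly perturbed.

\end{document}
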